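# The Sharp Complexity of Regular Simplicial Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial search method of Spendley, Hext and Himsworth minimizes a function of $n$ variables by repeatedly reflecting the worst vertex of a regular simplex. For functions with Lipschitz continuous gradient, the best known bound on the number of evaluations needed to reach an $\varepsilon$-stationary point is $O(n^3\varepsilon^{-2})$, with or without shrink steps. We determine the true order. It is $\Theta(n^{5/2}\varepsilon^{-2})$ when the initial simplex is fixed, and shrink steps cannot lower it. It is $\Theta(n^2\varepsilon^{-2})$ for the same algorithm when the initial simplex is rotated at random once. We also show that a deterministic variant that can enlarge its simplex needs only $O(n^2\varepsilon^{-2})$ evaluations from every start, without knowing the Lipschitz constant or $\varepsilon$. The upper bounds follow from a structural property: reflections turn the simplex into a favorable position relative to the gradient and keep it there.

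## 1 Introduction

Simplicial search methods are among the oldest and most widely used algorithms in derivative-free optimization (DFO). They descend from the method of Spendley, Hext and Himsworth [15], from which the Nelder–Mead method [13] was developed. This paper determines how the cost of that method grows with the dimension.

Let $C^{1,1}_\nu(\mathbb R^n)$ be the class of differentiable functions whose gradient $Df$ is $\nu$-Lipschitz in the Euclidean norm. Given a starting point $c_0$ and numbers $\Delta,\varepsilon>0$, put
$$
\mathcal F=\{f\in C^{1,1}_\nu(\mathbb R^n):\ f(c_0)-\inf f\le\Delta\},\qquad K=\frac{\nu\Delta}{\varepsilon^2}.
$$
We study the method in the form used by Cao, Wen and Yuan [3].

**Algorithm 1.** Start from a regular simplex $\Theta_0=\{x_1,\dots,x_{n+1}\}$ with center $c_0$ and circumradius $\delta$. In iteration $k=0,1,\dots$, select the vertex $x_w$ of $\Theta_k$ with the largest function value, breaking ties by the smallest index. Obtain $\Theta_{k+1}$ by replacing it with its reflection
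$$
x_w'=-x_w+\frac2n\sum_{i\ne w}x_i ,
$$
which inherits the index $w$.

Each iteration costs one evaluation. We write $c_k$ for the center of $\Theta_k$, and $T$ for the first $k$ with $\|Df(c_k)\|\le\varepsilon$.

The first complexity bound for this method, $T=O(n^3K)$, is derived in [3] from a sharp bound on the error of linear extrapolation. The cubic factor arises because the cosine between the step and $-Df$ can be as small as $1/n$. This slows the descent, and it also forces a radius of order $\varepsilon/(n\nu)$. The estimate is attained when one vertex lies far below $n$ vertices of equal value, so it cannot be improved one iteration at a time.

We show that this position does not last. A reflection nearly preserves the variance of the vertex values, and two simplices that share half of their vertices have nearby mean values. Together these facts force all vertex values into a band of about three standard deviations around their mean. The cosine is then of order $1/\sqrt n$ in every iteration. If the bad position is avoided at the start, the radius can also be larger by a factor $\sqrt n$.

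Our results are the following.

1. From every initial orientation, Algorithm 1 with a suitable radius has $T\le800\,n^{5/2}K$. From a uniformly random orientation, with a suitable radius, it has $T\le3200\,n^2K$ with probability tending to one as $n\to\infty$ (Corollary 4.2).
2. The order $n^{5/2}K$ is sharp. The lower bound uses a convex function, allows shrink steps, and also covers every descent rule for selecting the reflected vertex (Theorem 5.1).
3. The order $n^2K$ is sharp. For small $\varepsilon$, no radius and no distribution of the initial orientation improves on it (Theorem 5.2).
4. A deterministic method that both shrinks and enlarges the simplex needs $O(n^2\varepsilon^{-2})$ evaluations from every start (Theorem 6.1). Without the enlargements its complexity is $\Theta(n^{5/2}\varepsilon^{-2})$ (Proposition 6.3 and Theorem 5.1).

Section 2 fixes the notation and bounds the speed of a reflected simplex. Section 3 proves the structural property. Sections 4 and 5 contain the upper and lower bounds, and Section 6 treats variable radii. Section 7 discusses what remains open.

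### 1.1 Related Work

Most of the theory of simplicial search concerns convergence. Yu [19] proved convergence for a version of the regular simplex method, and Tseng [17] for a fortified-descent method. The Nelder–Mead method can fail on smooth strictly convex functions [12], while its version without expansions converges in two dimensions under suitable assumptions [10]. Its deterioration with the dimension is studied in [8].

The closest works are [3] and its sequel by Cao, Hu and Wang [2]. The sequel adds a sufficient decrease test and shrink steps, and again obtains $O(n^3\varepsilon^{-2})$ on $\mathcal F$. It also treats convex and Polyak–Łojasiewicz functions, for which the bounds involve parameters other than $K$. We know of no earlier lower bound for these methods that captures the dependence on $n$.

Directional direct search needs $O(n^2\varepsilon^{-2})$ evaluations [18], even if the step size never increases [9]. No choice of positive spanning set improves the factor $n^2$ in that bound [6]. The same order was recently established for a model-based method that reuses its sample points [4], with further developments in [5]. Methods that draw new random directions in every iteration attain $O(n\varepsilon^{-2})$ [7, 14].

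From [3] we take the use of the mean vertex value as a measure of progress, the link between the variance of the vertex values and the gradient, and the following extrapolation bound.

**Proposition 1.1** ([3, Section 7]). *Reflecting a vertex $x_w$ of a regular simplex of radius $\delta$ gives a regular simplex of radius $\delta$. If $f\in C^{1,1}_\nu(\mathbb R^n)$, then*
$$
\Big|f(x_w')+f(x_w)-\frac2n\sum_{i\ne w}f(x_i)\Big|\le\frac{2(n+1)}n\,\nu\delta^2 .
$$

## 2 Notation and Preliminaries

Throughout, $n\ge5$, $N=n+1$ and $q=\lfloor N/2\rfloor\ge n/2$. The letter $C$ denotes absolute constants that may change between occurrences. We write $t^\pm=\max\{\pm t,0\}$. For $y\in\mathbb R^N$ we set
$$
\langle y\rangle=\frac1N\sum_iy_i,\qquad |y|_p=\langle|y|^p\rangle^{1/p},\qquad |y|_\infty=\max_i|y_i|,\qquad \operatorname{sd}(y)=\big|y-\langle y\rangle\big|_2 .
$$
If $\langle a\rangle=0$ and $-B\le a_i\le m$ for all $i$, then averaging $(m-a_i)(a_i+B)\ge0$ gives the Bhatia–Davis inequality [1]
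$$
|a|_2^2\le mB. \tag{2.1}
$$

For a regular simplex with center $c$ and radius $\delta$, let $v_i=x_i-c$. Then $v_i\cdot v_j=-\delta^2/n$ for $i\ne j$, the squared edge length is $2N\delta^2/n$, and $\frac1N\sum_iv_iv_i^T=\frac{\delta^2}nI$. Hence
$$
\operatorname{sd}\big((g\cdot x_i)_i\big)=\delta\|g\|/\sqrt n\qquad\text{for all }g\in\mathbb R^n. \tag{2.2}
$$
Reflecting $x_w$ has the effect
$$
x_w'=x_w-\tfrac{2N}nv_w,\qquad c'=c-\tfrac2nv_w,\qquad v_w'=-v_w,\qquad v_i'=v_i+\tfrac2nv_w\quad(i\ne w). \tag{2.3}
$$

The next lemma is a form of the classical inequality between mean and median. The property in its proof is called resilience in robust statistics [16].

**Lemma 2.1.** *At most $q$ entries of $y\in\mathbb R^N$ exceed $\langle y\rangle+\operatorname{sd}(y)$. If $y$ and $y'$ differ in at most $q$ entries, then $|\langle y\rangle-\langle y'\rangle|\le\operatorname{sd}(y)+\operatorname{sd}(y')$.*

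*Proof.* Let $a=y-\langle y\rangle$. For any set $I$ of at least $N/2$ indices,
$$
\Big|\sum_{i\in I}a_i\Big|\le\frac12\sum_i|a_i|\le|I|\operatorname{sd}(y).
$$
So the average of $y$ over $I$ is within $\operatorname{sd}(y)$ of $\langle y\rangle$, which gives the first claim. For the second, apply this to both vectors, with $I$ the set where they agree. ∎

One reflection moves the center by $2\delta/n$. Over many reflections, the speed is smaller by a factor of order $\sqrt n$.

**Corollary 2.2.** *Any $k$ reflections of a regular simplex of radius $\delta$, however the vertices are selected, move its center by at most $\frac{2\delta}{\sqrt n}\lceil k/q\rceil$.*

*Proof.* For $k\le q$, apply Lemma 2.1 and (2.2) to $y_i=g\cdot x_i$ for every unit vector $g$. Split longer sequences into blocks. ∎

For a run of Algorithm 1 on $f\in C^{1,1}_\nu(\mathbb R^n)$, with $\Theta_k=\{x_i^k\}$, define
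$$
\mu_k=\frac1N\sum_if(x_i^k),\qquad a_i^k=f(x_i^k)-\mu_k,\qquad m_k=\max_ia_i^k,\qquad\sigma_k=|a^k|_2,
$$
$$
h_k=\mu_k-\mu_{k+1},\qquad H_k=\mu_0-\mu_k,\qquad b_i^k=Df(c_k)\cdot v_i^k .
$$
Let $\eta$ be any number with $\eta\ge\nu\delta^2$. For affine $f$ we may take $\eta=0$. Since $|f(x_i^k)-f(c_k)-b_i^k|\le\eta/2$, we have $\mu_0\le f(c_0)+\eta/2$ and
$$
|a^k-b^k|_\infty\le\eta,\qquad\big|\sigma_k-\delta\|Df(c_k)\|/\sqrt n\,\big|\le\eta. \tag{2.4}
$$
We also use the standard bound $\|Df(c_0)\|^2\le2\nu\Delta$ for $f\in\mathcal F$.

## 3 The Spread of the Vertex Values

In this section we follow the vector $a^k$ through many iterations. We start with the effect of a single reflection.

**Lemma 3.1.** *If iteration $k$ reflects index $w$, there is a number $r_k$ with $|r_k|\le\eta$ such that*
$$
h_k=\tfrac2n(m_k-r_k),\qquad a_w^{k+1}=2r_k-m_k,\qquad\sigma_{k+1}^2=\sigma_k^2-2r_kh_k. \tag{3.1}
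$$

*Proof.* Write the expression inside the absolute value in Proposition 1.1 as $\frac{2N}nr_k$. Since $\sum_{i\ne w}a_i^k=-m_k$,
$$
Nh_k=f(x_w)-f(x_w')=\tfrac{2N}n(m_k-r_k).
$$
Next, $a_w^{k+1}=m_k-Nh_k+h_k=2r_k-m_k$. Finally,
$$
N\sigma_{k+1}^2=N\sigma_k^2-m_k^2+(m_k-Nh_k)^2-Nh_k^2=N\sigma_k^2-Nh_k(2m_k-nh_k),
$$
and $2m_k-nh_k=2r_k$. ∎

Call a vertex *late* if it was created in an iteration $s\ge q$, and *early* otherwise. In particular, the initial vertices are early.

**Theorem 3.2.** *Assume $h_0,\dots,h_{k-1}\ge0$. Then the following hold.*

1. *For $s\le t\le k$, we have $|\sigma_t^2-\sigma_s^2|\le2\eta(H_t-H_s)$. If also $t-s\le q$, then $H_t-H_s\le\sigma_s+\sigma_t$ and $|\sigma_t-\sigma_s|\le2\eta$.*
2. *If $k\ge q$, then $m_k\le3\sigma_k+4\eta$.*
3. *If $x_i^k$ is early, then $-a_i^k\le|a_i^0|+4\sigma_0+6\eta-H_k$.*
4. *If $x_i^k$ is late, then $-a_i^k\le3\sigma_k+18\eta$.*

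*Consequently, if all vertices of $\Theta_k$ are late, then*
$$
|a^k|_\infty\le3\sigma_k+18\eta\qquad\text{and}\qquad m_k\ge\sigma_k/3-2\eta. \tag{3.2}
$$

*Proof.* (1) Sum the last identity in (3.1) to get the first inequality. The second is Lemma 2.1, and the third follows from the first two.

(2) Let $s=k-q$. By Lemma 2.1, at most $q$ vertices of $\Theta_s$ have values above the level $\mu_s+\max\{\sigma_s,\eta\}$. For $s\le t<k$, the assumption $h_t\ge0$ means $m_t\ge r_t$. So the vertex created in iteration $t$ has value
$$
\mu_{t+1}+2r_t-m_t\le\mu_s+\eta .
$$
Thus no iteration creates a vertex above the level, and each iteration removes one as long as any remains. None is left in $\Theta_k$, and by (1),
$$
m_k\le H_k-H_s+\max\{\sigma_s,\eta\}\le\sigma_k+2(\sigma_k+2\eta).
$$

(3) For an initial vertex, $-a_i^k=-a_i^0-H_k$. If $x_i^k$ was created in iteration $s$, then (3.1) gives
$$
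-a_i^k\le m_s+2\eta-(H_k-H_{s+1}). \tag{3.3}
$$
The value attached to index $i$ never increases, so $m_s=a_i^s\le a_i^0+H_s$. For $s<q$, part (1) gives $H_s\le H_{s+1}\le2\sigma_0+2\eta$. Substituting into (3.3) proves the claim.

(4) Now let $s\ge q$ and $Z=H_k-H_{s+1}$. By (2) and (1),
$$
m_s\le3\sigma_{s+1}+10\eta\le3\sigma_k+3\sqrt{2\eta Z}+10\eta .
$$
Since $3\sqrt{2\eta Z}-Z\le\frac92\eta$, the claim follows from (3.3).

The first inequality in (3.2) combines (2) and (4). The second follows from it and (2.1), because $(\sigma_k/3-2\eta)(3\sigma_k+18\eta)\le\sigma_k^2$. ∎

For an arbitrary simplex one can only say $m_k\ge\sigma_k/\sqrt n$, which is the estimate used in [3]. Inequality (3.2) removes the factor $\sqrt n$.

## 4 Improved Upper Bounds

It remains to control the early vertices. The relevant property of the initial orientation is the kurtosis of the directional derivatives $b_i^0$. We assume
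$$
|b^0|_4^4\le\kappa\,|b^0|_2^4\qquad\text{for some }\kappa\in[1,n]. \tag{4.1}
$$
This always holds with $\kappa=n$, since $|b^0|_\infty\le\delta\|Df(c_0)\|=\sqrt n\,|b^0|_2$.

**Theorem 4.1.** *Let $f\in C^{1,1}_\nu(\mathbb R^n)$ and assume (4.1). If $\|Df(c_t)\|\ge101\sqrt{\kappa n}\,\nu\delta$ for all $t\le k$, then $h_t>0$ for all $t\le k$, and*
$$
h_t\ge\frac{\delta\,\|Df(c_t)\|}{3n^{3/2}}\qquad\text{for }500\kappa n<t\le k. \tag{4.2}
$$
*In particular, if $f\in\mathcal F$ and $\delta=\varepsilon/(101\sqrt{\kappa n}\,\nu)$, then $T\le800\sqrt\kappa\,n^2K$.*

*Proof.* Let $\eta=\nu\delta^2$ and $\omega=\sqrt\kappa$. By (2.4), $\sigma_t\ge100\omega\eta$ for $t\le k$, and
$$
|a^0|_4\le\sqrt\omega\,(\sigma_0+\eta)+\eta\le1.02\sqrt\omega\,\sigma_0 .
$$
We prove by induction on $t\le k$ that
$$
m_t\ge\frac{\sigma_0}{50\omega}\ \text{ if }H_t\le10\omega\sigma_0,\qquad m_t\ge\frac{\sigma_t}4\ \text{ if }H_t>10\omega\sigma_0. \tag{4.3}
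$$
Either bound gives $m_t\ge2\eta$, and hence $h_t\ge m_t/n>0$. The induction hypothesis therefore lets us apply Theorem 3.2 at time $t$. Write $a=a^t$, and note that $|a^-|_1=|a^+|_1\le m_t$ and $\sigma_t^2\le m_t^2+|a^-|_2^2$.

*Case $H_t\le10\omega\sigma_0$.* Theorem 3.2(1) gives $|\sigma_t^2-\sigma_0^2|\le0.2\sigma_0^2$. Parts (3) and (4) then give $a_i^-\le|a_i^0|+4.06\sigma_0$ for all $i$. Hence
$$
|a^-|_4^2\le5.08^2\omega\sigma_0^2\le26\omega\sigma_0^2 .
$$
If $m_t<\sigma_0/(50\omega)$, then $|a^-|_2^2\ge0.79\sigma_0^2$, and Hölder's inequality yields the contradiction
$$
0.7\sigma_0^3\le|a^-|_2^3\le|a^-|_1\,|a^-|_4^2\le0.52\sigma_0^3 .
$$

*Case $H_t>10\omega\sigma_0$.* For an early vertex, Theorem 3.2(3) gives
$$
-a_i\le|a_i^0|-H_t/2\le d_i:=\frac{(a_i^0)^2}{2H_t},\qquad\text{where }|d|_2\le\frac{\omega\sigma_0^2}{H_t}.
$$
If $\sigma_0\le2\sigma_t$, then $|d|_2\le\sigma_0/10\le\sigma_t/5$. Otherwise Theorem 3.2(1) gives $2\eta H_t\ge\frac34\sigma_0^2$, so again $|d|_2\le\frac83\omega\eta\le\sigma_t/5$. For a late vertex, $a_i^-\le3.18\sigma_t$. Thus $(a_i^-)^2\le3.18\sigma_ta_i^-+d_i^2$ for all $i$, and
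$$
\sigma_t^2\le m_t^2+3.18\,\sigma_tm_t+0.04\,\sigma_t^2 .
$$
This fails if $m_t<\sigma_t/4$, so (4.3) is proved.

Each iteration in the first case increases $H_t$ by at least $\sigma_0/(50\omega n)$. That case therefore requires $t\le500\kappa n$. In the second case, $h_t\ge\frac2n(\sigma_t/4-\eta)\ge0.48\sigma_t/n$, while (2.4) gives $\sigma_t\ge\frac{100}{101}\delta\|Df(c_t)\|/\sqrt n$. This proves (4.2).

For the last statement we may assume $T>0$. Then $K>1/2$ and $\mu_0-\inf f\le\Delta+\nu\delta^2/2\le1.001\Delta$. Summing (4.2) over the iterations before $T$ gives
$$
T\le500\kappa n+1+304\sqrt\kappa\,n^2K .
$$
Finally, $500\kappa n+1\le1002\sqrt\kappa\,n^{3/2}K\le450\sqrt\kappa\,n^2K$. ∎

**Corollary 4.2.** *Let $f\in\mathcal F$.*

1. *If $\delta=\varepsilon/(101n\nu)$, then $T\le800\,n^{5/2}K$ for every orientation of $\Theta_0$.*
2. *If $\delta=\varepsilon/(404\sqrt n\,\nu)$ and $\Theta_0$ is rotated about $c_0$ uniformly at random, then $T\le3200\,n^2K$ with probability at least $\max\{13/16,\ 1-2\exp(-\sqrt n/11)\}$.*

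*Proof.* Part 1 is the case $\kappa=n$. For part 2, we estimate the probability that (4.1) fails with $\kappa=16$. We may assume $Df(c_0)\neq0$, fix the simplex, and let the direction $u$ of $Df(c_0)$ be uniform on the unit sphere. Then
$$
|b^0|_4/|b^0|_2=\phi(u):=\sqrt n\,\big|(u\cdot v_i/\delta)_i\big|_4,\qquad\mathbb E\,\phi^4=\frac{3n}{n+2}<3 .
$$
By Markov's inequality, $\mathbb P(\phi>2)\le3/16$ and the median of $\phi$ is at most $6^{1/4}<1.57$.

The function $\phi$ is a norm with $\phi(u)\le n^{1/4}\|u\|$, so it is $n^{1/4}$-Lipschitz. Lévy's lemma [11, Section 14.3] states that a $1$-Lipschitz function on the unit sphere of $\mathbb R^n$ exceeds its median by more than $t\in[0,1]$ with probability at most $2\exp(-nt^2/2)$. Apply it to $n^{-1/4}\phi$ with $t=0.43n^{-1/4}$. ∎

**Remark 4.3.** In these runs $m_t\ge2\eta$. By (3.1), each new value is then at most the new mean, and hence strictly below the largest remaining value. The Nelder–Mead method without expansions [10] accepts such a reflection. Corollary 4.2 therefore also holds for that method, started from the same simplex.

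## 5 Matching Lower Bounds

Both lower bounds combine two obstacles. A large simplex can be stopped, and a small one is slow by Corollary 2.2. We take $c_0=0$, put $L=\Delta/(8\varepsilon)$, and define
$$
\varphi(t)=\int_t^\infty\min\big\{2\varepsilon,\ (2\varepsilon-\nu(s-L))^+\big\}\,ds .
$$
This function is convex and nonnegative, and $\varphi'$ is $\nu$-Lipschitz. It has slope $-2\varepsilon$ on $(-\infty,L]$, and $\varphi(0)\le\Delta/2$ when $K\ge8$.

Call the following operations *admissible*:

- reflecting one of the two worst vertices;
- reflecting any vertex, provided its function value does not increase;
- shrinking the simplex toward its best vertex by any factor.

A reflection costs one evaluation and a shrink costs $n$. These operations cover Algorithm 1, the method of [2], and the rule in [15] that turns to the second worst vertex to avoid an immediate return.

**Theorem 5.1.** *Let $K\ge1024$, and let $\Theta_0$ be any regular simplex with center $c_0$ and radius $\delta_0\le\sqrt{\Delta/\nu}$. There is a convex $f\in\mathcal F$ such that every sequence of admissible operations leading from $\Theta_0$ to a center $c$ with $\|Df(c)\|\le\varepsilon$ costs at least $10^{-4}n^{5/2}K$ evaluations.*

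*Proof.* Let $A$ be the affine hull of the vertices $x_1,\dots,x_{n-1}$ of $\Theta_0$. From the centroid of $x_2,\dots,x_{n-1}$, let $e$ be the unit vector toward $x_1$, and let $p_j$ be the unit vector toward $x_j$ for $2\le j\le n-1$. With $d=n-2\ge3$, we have $e\cdot p_j=0$ and $p_i\cdot p_j=-1/(d-1)$ for $i\ne j$. Define
$$
f(x)=\varphi(e\cdot x)+\frac\nu2\operatorname{dist}(x,A)^2+\frac\nu3\Psi(x),\qquad\Psi(x)=\sum_{j=2}^{n-1}\big[(p_j\cdot(x-x_1))^-\big]^2 .
$$
The three terms are convex and depend on mutually orthogonal components of $x$. Each has a $\nu$-Lipschitz gradient; for the last one, use $2\sum_jp_jp_j^T\preceq\frac{2d}{d-1}I\preceq3I$. Also $f\ge0$ and $\Psi(0)=0$, so $f(0)\le\Delta/2+\nu\delta_0^2/2\le\Delta$. Thus $f\in\mathcal F$. Moreover, $\|Df(x)\|\ge2\varepsilon$ whenever $e\cdot x\le L$. The assumptions give $\delta_0\le L/4$.

Call a regular simplex of radius $\delta\le\delta_0$ *anchored* if its first $n-1$ vertices are those of $\Theta_0$, shrunk toward $x_1$ by the factor $\delta/\delta_0$. We claim that admissible operations keep an anchored simplex anchored when
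$$
\delta>\delta_*:=\frac{72\varepsilon}{n\nu}.
$$

Denote the vertices of such a simplex again by $x_i$, and its center by $c$. All vertices and their reflections lie in $\{e\cdot x\le L\}$. By symmetry, for $2\le i\le n-1$,
$$
0<e\cdot v_1\le\delta,\qquad e\cdot v_i=-\frac{e\cdot v_1}d,\qquad e\cdot v_n=e\cdot v_{n+1}=0 .
$$
The vectors $x_n-x_1$, $x_{n+1}-x_1$ and $c-x_1$ are orthogonal to all $p_j$. On the span of the $p_j$, the vectors $x_i-x_1$ and $x_i'-x_1$ project to $\rho p_i$ and $-(1+\frac2n)\rho p_i$, where $\rho^2=\frac{(d-1)N}{dn}\delta^2$. Hence
$$
\Psi(x_i)=\frac{\rho^2}{d-1}\le\frac25\delta^2,\qquad\Psi(x_i')-\Psi(x_i)\ge\frac{d-2}{d-1}\rho^2\ge\frac{\delta^2}3 .
$$
The last two vertices are at distance more than $\delta$ from $A$. With $f_0=\varphi(e\cdot c)$, we obtain
$$
f(x_1)<f_0<f(x_i)<f_0+\frac{\nu\delta^2}2<f(x_n)=f(x_{n+1}).
$$
Reflecting $x_1$ raises its value above $f_0$. Reflecting $x_i$ lowers the first term of $f$ by at most
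$$
2\varepsilon\cdot\frac{2N}n\cdot\frac\delta d\le\frac{8\varepsilon\delta}n<\frac{\nu\delta^2}9,
$$
and raises the other terms by at least $\nu\delta^2/9$. So the only admissible operations are reflections of $x_n$ or $x_{n+1}$ and shrinks toward $x_1$. This proves the claim.

An anchored simplex has $e\cdot c\le e\cdot x_1\le L/4$. The sequence must therefore reach a radius at most $\delta_*$, and the first simplex with such a radius is still anchored. A shrink from radius $\delta$ to $\delta'$ moves the center by $\delta-\delta'$, so later shrinks contribute at most $L/4$ in total. Later reflections must contribute at least $L/2$.

If the total cost is $M$, these reflections split into at most $1+2M/n$ blocks, each with constant radius and at most $q$ reflections. Corollary 2.2 gives
$$
1+\frac{2M}n\ge\frac{L\sqrt n}{4\delta_*}=\frac{n^{3/2}K}{2304}.
$$
The right side exceeds $4$, and the theorem follows. ∎

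A random orientation hides the simplex from this construction. The next theorem shows that it gains no more than the factor $\sqrt n$ found in Corollary 4.2.

**Theorem 5.2.** *There are an absolute constant $C_0$ and numbers $K_0(n)$ with the following property. Let $K\ge K_0(n)$ and $\delta>0$, and draw $\Theta_0$ from any distribution on the regular simplices with center $c_0$ and radius $\delta$. Then there is a nonrandom $f\in\mathcal F$ on which Algorithm 1 satisfies*
$$
\mathbb P\big(T\ge n^2K/C_0\big)\ge0.99 .
$$

The proof also shows that every radius $\delta>2n\varepsilon/\nu$ gives $T=\infty$ on some $f\in\mathcal F$. When $K\ge4n^2$, this covers the radii excluded from Theorem 5.1. Both parts of Corollary 4.2 are therefore sharp over all radii as $\varepsilon\to0$.

### 5.1 Technical Proofs

We now prove Theorem 5.2. Fix a unit vector $e$ and a large absolute constant $C_1$, and distinguish three ranges of $\delta$. If two successive iterations reflect the same index, the run alternates between two simplices forever. We then say that it *cycles*.

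**Large radii.** Let $\delta>2n\varepsilon/\nu$. Take $f(x)=\frac\nu2\|x-x^*\|^2$ with $\|x^*\|=2\varepsilon/\nu<\delta/n$. This function is in $\mathcal F$ for $K\ge2$. The first reflected vertex has norm $(1+2/n)\delta$, so it is strictly the worst and the run cycles. Both centers have gradient norm at least $2\varepsilon$, so $T=\infty$.

**Small radii.** Let $\delta\le C_1\varepsilon/(\sqrt n\,\nu)$, and take $f(x)=\varphi(e\cdot x)$. The center must travel the distance $L$. Corollary 2.2 gives $1+2T/n\ge nK/(16C_1)$, which suffices.

**Intermediate radii.** Let $C_1\varepsilon/(\sqrt n\,\nu)<\delta\le2n\varepsilon/\nu$. This range is empty unless $n^{3/2}>C_1/2$, so we may assume that $n$ exceeds any given absolute constant. We place a sequence of traps on the slope of $\varphi$. Each is designed to raise one vertex and its mirror image above all other vertices.

Define the *height* $\zeta(x)=-\sqrt n\,e\cdot x/\delta$, and write $z_i=\zeta(x_i)-\zeta(c)$. By (2.2), $|z|_2=1$ and $|z|_\infty\le\sqrt n$. By (2.3), reflecting index $w$ changes $z_w$ to $-z_w$, adds $2z_w/n$ to the other $z_i$, and lowers the center by $2z_w/n$.

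Put $\theta=10^{-4}$, $\ell=\theta\sqrt n$ and $\zeta_j=-10j\sqrt n$. Fix two smooth functions:

- $\chi:\mathbb R\to[0,11]$, supported in $[0,3]$ and equal to $11$ on $[1,2]$;
- $\psi:\mathbb R\to[0,1]$, of period $2$, equal to $0$ on $[-0.4,0.4]$ and to $1$ on $[0.6,1.4]$.

Draw unit vectors $u_j$ and numbers $\tau_j\in[0,2]$ uniformly, independently of each other and of $\Theta_0$. For an integer $J=J(n)$ chosen below, set
$$
f_J(x)=\varphi(e\cdot x)+\frac{2\varepsilon\delta}{\sqrt n}\sum_{j=1}^JG_j(x),\qquad G_j(x)=\chi\Big(\frac{\zeta_j-\zeta(x)}\ell\Big)\,\psi\Big(\frac{u_j\cdot x}\delta-\tau_j\Big).
$$

Assume $K\ge160n(J+1)$. Then $\varphi(e\cdot x)$ is affine on the half-space $U=\{\zeta\ge\zeta_{J+1}\}$. On $U$, the function $f_J$ orders points in the same way as $F=\zeta+\sum_jG_j$. The traps $G_j$ have disjoint supports inside $U$, with $\|DG_j\|\le C/\delta$ and $\|D^2G_j\|\le C/\delta^2$. For large $C_1$, it follows that $f_J\in\mathcal F$ and $\|Df_J\|>\varepsilon$ on $U$.

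**Lemma 5.3.** *For each $j\le J$, the run on $f_J$ falls under one of two alternatives.*

1. *All centers remain in $U$.*
2. *There is a time $k_j$, with all centers up to then in $U$, such that $\zeta_j+4<\zeta(c_{k_j})\le\zeta_j+5$ and $|z^{k_j}|_\infty\le3$, and each of the preceding $2q$ iterations reflected a highest vertex.*

*The alternative, the time $k_j$ and the simplex $\Theta_{k_j}$ can be chosen to depend only on $\Theta_0$ and the first $j-1$ traps.*

*Proof.* Consider the run on $f_{j-1}$. If its centers stay above height $\zeta_{j-1}-2\sqrt n$, it never meets the remaining traps, and the first alternative holds.

Otherwise, take the first time its center has height at most $\zeta_{j-1}-2\sqrt n$. The center is then still above $\zeta_{j-1}-3\sqrt n$, and all vertices are below the first $j-1$ traps. From here on, within $U$, the run is that of the affine function $\zeta$. Vertex heights do not increase. By (2.1), each iteration lowers the center by an amount between $2n^{-3/2}$ and $2n^{-1/2}$.

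Let $k_j$ be the first time the center has height at most $\zeta_j+5$. By then the affine run has descended by at least $7\sqrt n-5$. By Corollary 2.2, this takes more than $2q$ iterations. Theorem 3.2 with $\eta=0$ and $\sigma=1$ gives $|z^{k_j}|_\infty\le3$. No vertex has yet reached height $\zeta_j$, so the run on $f_J$ is the same up to time $k_j$. ∎

In the second alternative, write $\bar c=c_{k_j}$ and $\bar v=v_1^{k_j}$. Say that trap $j$ *matches* if
$$
\|u_j-\bar v/\delta\|\le0.05\qquad\text{and}\qquad\operatorname{dist}\big(u_j\cdot\bar c/\delta-\tau_j,\ 2\mathbb Z\big)\le0.05 .
$$

**Lemma 5.4.** *If trap $j$ matches, the run cycles and all its centers remain in $U$.*

*Proof.* Call $\Theta_k$ *aligned* if $\|c_k-\bar c\|\le0.1\delta$ and $\min_\pm\|v_1^k\pm\bar v\|\le0.1\delta$. An aligned simplex lies in $U$ and meets no trap other than $G_j$. At $x_1$, the argument of $\psi$ is within $0.3$ of an odd integer. At every other vertex, it is within $0.3+1/n$ of an even integer. Thus
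$$
F(x_i)=\zeta(x_i)\ \ (i\ne1),\qquad F(x_1)=\Gamma(\zeta(x_1)),\quad\text{where }\Gamma(t)=t+\chi\Big(\frac{\zeta_j-t}\ell\Big). \tag{5.1}
$$
Here $\Gamma(t)\ge t$, and $\Gamma$ is strictly increasing for large $n$.

Let $k^*\le\infty$ be the first iteration from $k_j$ on that reflects the same index as its successor. Let $\bar k=k_j+\lfloor6\theta n^{3/2}\rfloor$. Suppose $k\le\min\{k^*,\bar k\}$ and $\Theta_{k_j},\dots,\Theta_k$ are aligned. We show in three steps that $\Theta_{k+1}$ is aligned.

*Step 1: every iteration $t\in[k_j,k)$ has $z_w^t\ge0$.* If $w\ne1$, then (5.1) shows that $x_w$ is a highest vertex. If $w=1$, then iteration $t+1$ selects another index, so
$$
F(x_1^{t+1})\le\max_{i\ne1}F(x_i^t)\le F(x_1^t).
$$
Since $\Gamma$ is strictly increasing, the height of $x_1$ did not increase. This means $z_1^t\ge0$.

*Step 2: $|z^t|_\infty\le5$ and $\max_iz_i^t\ge1/5$ for $k_j\le t\le k$.* Let $s=t-2q$. At most $q$ vertices of $\Theta_s$ are higher than $\zeta(c_s)+1$. By Step 1 and Lemma 5.3, none of the next $2q$ iterations creates such a vertex, and at least $q$ of them remove a highest vertex. So none is left in $\Theta_t$. Meanwhile the center has descended by at most $4$, by Corollary 2.2. Hence $z_i^t\le5$.

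The bound $z_i\ge-5$ holds at time $k_j$. It persists because an entry decreases only by changing its sign. Now (2.1) gives $\max_iz_i^t\ge1/5$.

*Step 3: the drift is small.* An index $i\ne1$ is reflected only when $z_i\ge1/5$. It restarts from $z_i\le-1/5$ and gains at most $10/n$ per iteration. So it is reflected at most once in any block of at most $n/25$ iterations. For large $n$, we can split $[k_j,k)$ into at most $160\theta\sqrt n$ such blocks.

Consider a block starting at time $s$, and let $I$ be the set of indices other than $1$ reflected in it. The center stays within $2\delta/\sqrt n$ of $c_s$. By (2.3), up to an overall sign, $v_1$ changes by a sum of terms $\pm\frac2nv_i^t$. There is one term for each $i\in I$, and $v_i^t=v_i^s+c_s-c_t$. The Gram matrix of the $v_i^s$ has norm $N\delta^2/n$, so this sum has norm at most
$$
\frac2n\Big(\delta\sqrt{|I|N/n}+|I|\frac{2\delta}{\sqrt n}\Big)\le\frac\delta{\sqrt n}.
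$$
Over all blocks, the center and $\pm v_1$ each move by at most $320\theta\delta=0.032\delta$. One more iteration adds at most $2\delta/n$, so $\Theta_{k+1}$ is aligned.

It remains to exclude $k^*>\bar k$. In that case, between times $k_j$ and $\bar k$, the center descends by at least $2/(5n)$ in every two iterations and by at most $10/n$ in each. For large $n$ the total descent exceeds $\ell+11$. Hence two consecutive aligned simplices have centers with heights in $[\zeta_j-\ell-6,\ \zeta_j-\ell-5]$. In both of them, $\chi=11$ at $x_1$, so
$$
F(x_1)\ge\zeta(c)+6>\max_{i\ne1}F(x_i).
$$
Index $1$ is then reflected twice in succession, a contradiction. ∎

*Proof of Theorem 5.2.* Only the intermediate radii remain. Condition on $\Theta_0$ and the first $j-1$ traps. Either the first alternative of Lemma 5.3 holds, or trap $j$ matches with a probability $\pi(n)>0$ that depends only on $n$. Both the first alternative and a match give $T=\infty$. Therefore
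$$
\mathbb P(T<\infty)\le(1-\pi(n))^J ,
$$
and we choose $J$ to make this at most $0.01$. By Fubini's theorem, some fixed choice of the traps gives $T=\infty$ with probability at least $0.99$ over $\Theta_0$. ∎

## 6 Simplicial Search with a Variable Radius

The radii in Corollary 4.2 depend on $\nu$ and $\varepsilon$, and the order $n^2$ requires a random start. In this section we remove both requirements. By Theorem 5.1, shrinking alone is not enough. Theorem 3.2 suggests a remedy: a small simplex can correct its orientation, and can be enlarged once its early vertices are gone.

**Algorithm 2.** Start from any regular simplex with center $c_0$ and radius $\delta_0$, and fix $\beta>0$. Repeat the following *round*, in which $\delta$ is the current radius.

1. Try to reflect the worst vertex. Accept the reflection if $f(x_w')\le f(x_w)-\beta\delta^2$.
2. If it is rejected, the round *fails*. Scale the simplex by $1/2$ about its best vertex and start a new round.
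3. If all vertices present after the first $q$ reflections of this round have been replaced, the round *succeeds*. Scale the simplex by $2$ about its best vertex and start a new round.
4. Otherwise return to step 1.

Write $\Lambda=\nu+\beta$ and $\bar\Delta=\Delta+\Lambda\delta_0^2$.

**Theorem 6.1.** *For every $f\in\mathcal F$ and $\varepsilon>0$, Algorithm 2 reaches a center $c$ with $\|Df(c)\|\le\varepsilon$ within*
$$
C\,\frac{\Lambda^3}{\beta^2}\cdot\frac{n^2\bar\Delta}{\varepsilon^2}+C\,\frac\Lambda\beta\cdot\frac n{\delta_0}\sqrt{\frac{\bar\Delta}\beta}
$$
*evaluations.*

The second term does not depend on $\varepsilon$. If $\beta$ is of order $\nu$ and $\nu\delta_0^2\le\Delta$, the first term is $O(n^2K)$.

### 6.1 Complexity Analysis

For a simplex of radius $\delta$, take $\eta=\Lambda\delta^2$ and define
$$
W=|a|_\infty/\eta,\qquad S=\sigma/\eta\le W .
$$
For a given round, $(W,S)$ refers to its first simplex and $(W',S')$ to its last simplex before scaling. Theorem 3.2 applies within each round, with time counted from the start of the round.

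**Lemma 6.2.**

1. *A round costs at most $Cn(\Lambda/\beta)(W+1)$ evaluations, and $|S'-S|\le C\sqrt{W+1}$.*
2. *A successful round lowers the best value by at least $\beta\delta^2$, and $W'\le3S'+18$.*
3. *A failed round has $S'\le\sqrt{W'}\le\sqrt W+7$ and $W'\le n$.*
4. *After scaling by $\lambda\in\{\frac12,2\}$, the new values of $W$ and $S$ are within $3$ of $W'/\lambda$ and $S'/\lambda$, respectively.*

*Proof.* (1) For $t\le q$, we have $H_t\le(2W+2)\eta$. If the round reaches a time $t>q$, then $\Theta_{t-1}$ has an early vertex, and Theorem 3.2(3) gives $H_{t-1}\le(5W+6)\eta+m_{t-1}$. Also $h_{t-1}\le m_{t-1}+\eta$, and parts (1) and (2) of that theorem give
$$
m_{t-1}\le(3W+4)\eta+3\sqrt{2\eta H_t}.
$$
Hence $H_t\le(11W+15)\eta+6\sqrt{2\eta H_t}$, which implies $H_t\le(22W+102)\eta$. Every accepted reflection has $h_t\ge\beta\delta^2/N$, and a scaling costs $n$ evaluations. This bounds the cost. Theorem 3.2(1) bounds $|S'-S|$.

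(2) Every vertex, including the best, has been replaced by one whose value is lower by at least $\beta\delta^2$. The bound on $W'$ is (3.2).

(3) By (3.1), a rejection at time $t$ implies $m_t<\nu\delta^2+\beta\delta^2/2\le\eta$. So $W'\le n$, because the entries of $a^t$ sum to zero, and $S'^2\le W'$ by (2.1). Moreover,
$$
4\sigma_0-H_t\le4\sigma_t+4\sqrt{2\eta H_t}-H_t\le4\sigma_t+8\eta .
$$
Parts (3) and (4) of Theorem 3.2 now give $W'\le W+4S'+18\le W+4\sqrt{W'}+18$. Thus $(\sqrt{W'}-2)^2\le W+22$, and the claim follows.

(4) Let $y$ be the best vertex. We have $\|x_i-y\|^2\le3\delta^2$, and $|f(x+d)-2f(x)+f(x-d)|\le\nu\|d\|^2$ for all $x$ and $d$. For both values of $\lambda$, this gives
$$
\big|f(y+\lambda(x_i-y))-\lambda f(x_i)-(1-\lambda)f(y)\big|\le\tfrac32\lambda^2\eta .
$$
So the new centered values are within $3\lambda^2\eta$ of $\lambda a_i$, while $\eta$ becomes $\lambda^2\eta$. ∎

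The proof of the theorem charges the cost of each sequence of failures to the success that precedes it.

*Proof of Theorem 6.1.* Let round $j=0,1,\dots$ have radius $\delta_j$ and quantities $W_j,S_j,W_j',S_j'$. Suppose rounds $0,\dots,R-1$ contain no $\varepsilon$-stationary center. By Lemma 6.2(1), it suffices to show that
$$
\sum_{j\le R}(W_j+1)\le CX+CY,\qquad X=\frac{n\Lambda^2\bar\Delta}{\beta\varepsilon^2},\quad Y=\frac1{\delta_0}\sqrt{\frac{\bar\Delta}\beta}\ge1. \tag{6.1}
$$
By (2.4),
$$
W_0+1\le2+\frac{\|Df(c_0)\|}{\Lambda\delta_0}\le\frac C{\delta_0}\sqrt{\frac{\bar\Delta}\Lambda}\le CY. \tag{6.2}
$$
Lemma 6.2 gives $W_{j+1}+1\le C(W_j+1)$, so we need only sum over $j<R$. The best value never increases, and therefore
$$
\sum_{j\text{ successful}}\beta\delta_j^2\le\bar\Delta. \tag{6.3}
$$

*Rounds after a success.* If round $j-1$ succeeds, parts (2) and (4) of the lemma give $W_j\le3S_j+21$. If round $j$ also succeeds, then
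$$
S_{j+1}\le\tfrac12\big(S_j+C\sqrt{3S_j+22}\big)+3\le\tfrac34S_j+C. \tag{6.4}
$$
If round $j$ fails, then $S_j\le S_j'+C\sqrt{W_j+1}\le C\sqrt{W_j+1}$. Together with $W_j\le3S_j+21$, this gives $W_j\le C$.

*Blocks of failures.* Consider a maximal block of failed rounds $j,\dots,j+l-1$ before round $R$. Parts (3) and (4) of the lemma give $\sqrt{W_{i+1}}\le\sqrt{2W_i}+12$ within it. Hence
$$
W_{j+i}+1\le C2^i(W_j+1)\qquad(0\le i\le l).
$$
The block and the round after it thus contribute at most $C2^l(W_j+1)$ to (6.1). At the center $c$ of the last rejection, (2.4) and Lemma 6.2(3) give
$$
\varepsilon<\|Df(c)\|\le\sqrt n\,\Lambda\,2^{1-l}\delta_j\,(S_{j+l-1}'+1)\le C\sqrt n\,\Lambda\delta_j\,2^{-l/2}\sqrt{W_j+1}.
$$
Therefore
$$
2^l(W_j+1)\le\frac{Cn\Lambda^2\delta_j^2(W_j+1)^2}{\varepsilon^2}.
$$
For $j=0$, the right side is at most $CX$ by (6.2). Every other block follows a success, so $W_j\le C$ and $\delta_j=2\delta_{j-1}$. By (6.3), all blocks of failures together contribute at most $CX$. In particular, there are at most $CX$ failed rounds.

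*Blocks of successes.* By (6.4), a maximal block of $l$ successful rounds starting at round $j$ contributes at most $C(W_j+l)$. The terms $W_j$ have already been bounded, since either $j=0$ or round $j$ follows a block of failures. By (6.3), a successful round has $\delta_j\le Y\delta_0$. So the number of successes exceeds the number of failures by at most $1+\log_2Y$. This proves (6.1). ∎

### 6.2 Comparison with Similar Results

Deleting step 3 from Algorithm 2 gives the method of [2] with shrink factor $1/2$. Our estimates also give its exact order.

**Proposition 6.3.** *Let $f\in\mathcal F$ and $\delta_0\ge\varepsilon/(4n\Lambda)$. Without step 3, Algorithm 2 reaches an $\varepsilon$-stationary center within*
$$
C\,\frac{\Lambda^2}\beta\cdot\frac{n^{5/2}\bar\Delta}{\varepsilon^2}+C\,\frac\Lambda\beta\,n^2\log_2\frac{8n\Lambda\delta_0}\varepsilon
$$
*evaluations.*

*Proof.* We may assume $\varepsilon^2<2\nu\Delta$. As in Lemma 6.2(3), a rejection implies $|a|_\infty\le n\eta$ and $\sigma\le\sqrt n\,\eta$. Hence $\|Df(c)\|\le2n\Lambda\delta$ by (2.4). All radii used are therefore at least $\varepsilon/(4n\Lambda)$, and there are at most $\log_2(8n\Lambda\delta_0/\varepsilon)$ of them.

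At each radius, Lemma 6.2(1) bounds the cost incurred while early vertices remain. After a shrink we have $W\le2n+3$, which accounts for the second term, including the cost of the shrinks. By (6.2), the corresponding cost at the initial radius is absorbed by the first term.

Once all vertices are late, (3.1) and (3.2) give $\frac n2h_t\ge\sigma_t/3-3\eta$. Acceptance gives $\eta\le N(\Lambda/\beta)h_t$. Thus
$$
\frac{\varepsilon^2}{4n^{3/2}\Lambda}\le\frac{\delta\varepsilon}{\sqrt n}\le\sigma_t+\eta\le Cn\frac\Lambda\beta h_t .
$$
A shrink raises the mean value by at most $\frac38\nu\delta^2$, so the decreases $h_t$ sum to at most $\Delta+\nu\delta_0^2\le\bar\Delta$. This bounds the number of remaining iterations by the first term. ∎

The table lists the factor multiplying $\varepsilon^{-2}$ in the evaluation complexity as $\varepsilon\to0$.

| Method | Earlier bound | This paper |
|---|---|---|
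| Reflections, fixed initial simplex | $O(n^3)$ [3] | $\Theta(n^{5/2})$ |
| Reflections, one random rotation | $O(n^3)$ [3] | $\Theta(n^2)$ |
| Reflections and shrinks | $O(n^3)$ [2] | $\Theta(n^{5/2})$ |
| Reflections, shrinks and enlargements | none known | $O(n^2)$ |

Simplicial search thus reaches the order known for deterministic directional direct search [18]. That order does not require increasing the step size in directional search [9]. For regular simplices, enlargements improve the worst case by a factor of order at least $\sqrt n$.

## 7 Discussion

We have determined the worst-case order of regular simplicial search in both $n$ and $\varepsilon$. The gap of $n^2$ between the bound of [3] and the randomized method of [14] splits into three parts. A factor $\sqrt n$ came from analyzing iterations separately. Another factor $\sqrt n$ is the cost of a bad initial orientation, and is removed by one random rotation or by enlargements. The remaining factor $n$ is unavoidable for Algorithm 1.

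The choice of the worst vertex is close to optimal for speed. On an affine function, (4.2) and Corollary 2.2 show that no sequence of reflections descends more than twelve times faster in the long run.

Three questions remain open.

- We have not optimized the constants, so the explicit bounds improve on those of [3] only for large $n$. The sharp constants are unknown.
- Our proof of Theorem 5.2 requires $K$ to be exponentially large in $n$. We do not know whether a random orientation beats $n^2K$ when $K$ is polynomial in $n$.
- Our lower bounds do not cover methods that enlarge or deform the simplex. The proof of Theorem 3.2 uses only the vertex values and a bound on the extrapolation error, so it applies to reflections of a simplex of any shape. Extending it to expansions and contractions would be a step toward comparable bounds for safeguarded Nelder–Mead methods such as [17].
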